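# Solving All Systems of Random Quadratic Equations via Lattice Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of solving $m$ real quadratic equations $|\langle a_i,x\rangle|^2=y_i$ in $n$ unknowns when the $a_i$ are Gaussian and the data are arbitrary, possibly chosen after the $a_i$. The answer is governed by the surplus $k=m-n$. A deterministic polynomial-time procedure, called *lattice slicing*, reduces with high probability every such system to one in at most $\lceil n/k\rceil$ unknowns. Conversely, any system of $p$ equations in $d$ unknowns with $kd+p\le m$ can be encoded in the data. Hence all solutions can be listed in polynomial time once $m=n+\Omega(n/\log n)$, about half the information limit $2n-1$. Under the randomized exponential time hypothesis, no smaller order of surplus suffices.

The method also handles noise. For $m\ge(1+\epsilon)n$, it minimizes the amplitude-based loss within a factor $2^{o(m)}$ for all data. At $m=2n-1$, it recovers every signal with noise amplification $4^{n+o(n)}$, which is optimal among all estimators. Finally, at a surplus of order $n/\log n$, where exact systems are easy, approximating the loss within a polynomial factor is at least as hard as learning with errors.

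## I. Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$ be the rows of a known design matrix $A$, and suppose that an unknown $x\in\mathbb R^n$ is to satisfy

$$|\langle a_i,x\rangle|^2=y_i,\qquad 1\le i\le m. \tag{1}$$

With the amplitudes $\psi_i:=\sqrt{y_i}$, this real phase retrieval problem reads $|Ax|=\psi$. A generic design determines every $x$ up to sign exactly when $m\ge 2n-1$ [2]. For noisy data, one seeks to minimize the residual

$$\rho(z):=\big\||Az|-\psi\big\|, \tag{2}$$

whose square is proportional to the amplitude-based loss.

Problem (1) is NP-hard because it contains the *stone problem*, which asks whether given integer weights can be split into two piles of equal weight. On the other hand, it is easy when $A$ is Gaussian and $m/n$ is large. Wang, Giannakis, and Eldar [1] start from this contrast and identify the regime of nearly minimal $m$ as the real challenge. Their truncated amplitude flow (TAF) often succeeds in simulations at $m=2n-1$, while their theorem needs $m\ge Cn$ for a large constant $C$. We ask how many random equations are needed to remove the hardness of (1) for all data.

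### A. Prior art

PhaseLift recovers all signals simultaneously from $Cn$ Gaussian equations [3]. Truncated Wirtinger flow [4] and TAF achieve linear running time with the same order of equations.

Much smaller constants are known when the signal is fixed before the design is drawn. Approximate message passing then succeeds for $m/n$ above approximately $1.13$ [5], [6]. Building on the lattice attack on subset sum [7], [8], Andoni *et al.* [9] and Song, Zadik, and Bruna [10] recover such a signal from $n+1$ equations. The latter work tolerates noise of size $\exp(-\tilde O(n^3))$.

The lattice guarantees do not extend to all data. Fickus *et al.* [11] showed that (1) is NP-hard at $m=n+1$ for any efficiently constructible family of *full-spark* designs, meaning that any $n$ rows are independent. For Vandermonde designs, Przybyłek and Siedlecki [12] give a polynomial-time algorithm at $m=2n-O(1)$ and hardness results with fewer equations. For Gaussian designs and arbitrary data, we know of no published result locating the transition between $n+1$ and $Cn$.

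Concerning noise, Shmalo [13] proved that the stability constant of a Gaussian design at $m=2n-1$ is $4^{-n+o(n)}$. This limits every estimator, but does not provide an efficient one.

### B. This paper

We show that $k$ surplus random equations divide the number of unknowns by $k$ (Theorem 1), and that they can do essentially no more (Theorem 2). The computational threshold is therefore $m=n+\Theta(n/\log n)$. Only the surplus rows need to be random. The reduction tolerates noise, and Theorem 3 shows that a large noise amplification is unavoidable near the threshold unless standard lattice assumptions fail.

Earlier lattice methods for (1) show that the planted sign vector is essentially the only short vector of a lattice. This fails for adversarial data, which can have exponentially many solutions and amplitudes on many scales. We instead bound the dimension spanned by all short vectors, uniformly over the data.

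Several ingredients come from elsewhere. Cutting a lattice along short dual vectors goes back to Lenstra [14]. Lattice reduction is used to recover a subspace of relations in [15], and confining all solutions to a small subspace is the strategy of linear-algebraic list decoding [16]. Theorem 2 extends the case $k=1$ in [11]. Theorem 3 adapts the lossiness argument of Micciancio and Peikert [17], with Gaussian lifting as in [18].

Section II develops the algorithm, and Section III states the results. Proofs are given in Section IV, with two technical lemmas left to the Appendix.

## II. Lattice Slicing

Throughout, $m=n+k$ with $k\ge1$. The notation $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\odot$ for the entrywise product. Write $D_\psi:=\mathrm{diag}(\psi)$, and let $P$ be the orthogonal projector onto $\mathrm{range}(A)^\perp$. Inputs are rational, and "poly" denotes a fixed polynomial in their bit length.

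Fix an invertible $A_0\in\mathbb R^{n\times n}$ and a number $\kappa\ge\max\{m,\|A_0\|,\|A_0^{-1}\|\}$. Let $G\in\mathbb R^{k\times n}$ have i.i.d. $\mathcal N(0,1)$ entries. The design $A$ is any rational matrix that is entrywise within $2^{-L}$ of

$$A_\star:=\begin{bmatrix}A_0\\ G\end{bmatrix},\qquad\text{where } L\ge c_0m^3\log\kappa \tag{3}$$

and $c_0$ is a large universal constant.

In the *Gaussian model*, $A_0$ also has i.i.d. $\mathcal N(0,1)$ entries, and $A$ is $A_\star$ rounded to $L=\mathrm{poly}(m)$ binary places. Then $\kappa=m^2$ is valid with probability $1-O(1/m)$ [19].

Two facts about a lattice $\Lambda$ of rank at most $m$ will be used. Its dual $\Lambda^*$ consists of the linear functionals on its span that take integer values on $\Lambda$.

- **(L1)** For rational $\Lambda$, a deterministic polynomial-time algorithm finds a nonzero vector at most $\alpha$ times as long as a shortest one, where $\alpha=2^{O(m\log\log m/\log m)}$ [20], [21].
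- **(L2)** If every nonzero element of $\Lambda^*$ has norm at least $\delta$, then every point in the span of $\Lambda$ is within $m/(2\delta)$ of $\Lambda$ [22].

### A. Slicing stage

Fix data $\psi\ge0$ and a noise level $\nu\ge0$. Call $s\in\{\pm1\}^m$ *admissible* if $\|PD_\psi s\|\le\nu$. If $\rho(x)\le\nu$ and $s=\mathrm{sign}(Ax)$, with $\mathrm{sign}(0):=1$, then

$$\|D_\psi s-Ax\|\le\nu, \tag{4}$$

so $s$ is admissible.

To see what to expect, take $\nu=0$ and relax the signs to integer vectors $t$. Each relation $PD_\psi t=0$ imposes $k$ conditions on $\psi$, which has only $m-1$ degrees of freedom up to scale. This suggests that no data can support more than $\lfloor(m-1)/k\rfloor=\lceil n/k\rceil$ independent relations of bounded size. The required quantitative property is the following.

**Definition 1.** A design is *$(r,H,\tau)$-evasive* if the following holds for every $\psi\ge0$ and every $T\in\mathbb Z^{m\times r}$ with entries bounded by $H$ in magnitude. If $D_\psi T$ has rank $r$, then its column space contains a unit vector $v$ with $\|Pv\|\ge\tau$.

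For $\nu>0$, equip $W:=\mathbb R^m$ with the Euclidean norm

$$\|t\|_\nu^2:=\|t\|^2+\nu^{-2}\|PD_\psi t\|^2.$$

For $\nu=0$, take $W:=\ker(PD_\psi)$ and $\|t\|_\nu:=\|t\|$. In both cases,

$$\|t\|\le\|t\|_\nu,\qquad \|PD_\psi t\|\le\nu\|t\|_\nu\qquad(t\in W). \tag{5}$$

Every admissible $s$ lies in $W\cap\mathbb Z^m$ and has $\|s\|_\nu\le\sqrt{m+1}\le m$. Suppose that $f\in(W\cap\mathbb Z^m)^*$ has dual norm below $1/m$. Then $f(s)$ is an integer of magnitude less than one, so $f(s)=0$. We may therefore replace $W$ by $\ker f$ without losing any admissible vector, and repeat.

**Remark 1.** The initialization in [1] uses directions that are nearly orthogonal to the signal. Here, integrality turns near orthogonality into exact orthogonality to all admissible sign vectors at once.

### B. Enumeration stage

When slicing stops, the vectors $D_\psi s$ will be shown to lie near a subspace $Y$ of small dimension. A vector in $Y$ is determined by $\dim Y$ suitable coordinates, so only their signs need to be enumerated.

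Both $Y$ and these coordinates are found by *greedy selection*. This procedure repeatedly picks the column of a matrix that is farthest from the span of those already picked, and stops early if that distance is zero.

**Algorithm 1: Lattice slicing**

1. **Input:** $A$, data $\psi\ge0$, a noise level $\nu\ge0$, and a dimension $d$. Initialize $W$ as above.
2. **Slice:** While $W\ne\{0\}$, apply (L1) to $(W\cap\mathbb Z^m)^*$ to obtain $f$. If its dual norm is below $1/m$, set $W:=\ker f$. Otherwise exit the loop.
3. **Compress:** Compute a rational basis $\{b_j\}$ of $W$ that is orthogonal for $\|\cdot\|_\nu$, with $1\le\|b_j\|_\nu\le2$. Greedily select up to $d$ of the vectors $D_\psi b_j$, and let $Y$ be their span.
4. **Choose coordinates:** Greedily select $\dim Y$ columns of the orthogonal projector $\Pi_Y$. Let $I$ be their index set.
5. **Output:** For each $\sigma\in\{\pm1\}^I$, find the $y\in Y$ with $y_I=\sigma\odot\psi_I$, and return $A^\dagger y$.

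## III. Main Results

**Theorem 1 (Recovery for all data).** *Let $d$ be an integer with $n/k\le d\le\min\{n,2m/k\}$, and set*

$$\Gamma:=(\kappa\alpha)^{c_1md/(kd-n+1)}, \tag{6}$$

*where $c_1$ is a universal constant. With probability at least $1-2e^{-2m}$ over $G$, the following hold simultaneously for all rational $\psi\ge0$ and $\nu\ge0$.*

1. *Steps 1–3 take polynomial time. The subspace $A^\dagger Y\subseteq\mathbb R^n$ has dimension at most $d$ and passes within $\Gamma\nu$ of every $x$ with $\rho(x)\le\nu$.*
2. *Algorithm 1 returns at most $2^d$ vectors in time $2^d\,\mathrm{poly}$. Every $x$ with $\rho(x)\le\nu$ is within $\Gamma\nu$ of one of them.*

Taking $\nu=0$ and $d=\lceil n/k\rceil$ reduces (1) to a system in at most $\lceil n/k\rceil$ unknowns. Any further equations, random or not, can be checked afterward. Thus every rational system of full column rank becomes solvable in polynomial time, for all right-hand sides, once $\lceil n/\log n\rceil$ Gaussian equations are appended.

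Unrounded designs and data are covered when $\nu>0$. Any $x$ with residual at most $\nu$ has norm at most $\kappa(\|\psi\|+\nu)$, so sufficiently fine rounding adds at most $\nu$ to its residual.

The reduced system can be as hard as any other.

**Theorem 2 (Converse).** *Let $A\in\mathbb Q^{m\times n}$ be any full-spark design. Let $F\in\mathbb Q^{p\times d}$ have rank $d$, let $\phi\in\mathbb Q^p$ be positive, and assume $kd+p\le m$. One can compute in polynomial time rational data $\psi\ge0$ and an injective linear map that carries*

$$\{u\in\mathbb R^d:|Fu|=\phi\}\quad\text{onto}\quad\{x\in\mathbb R^n:|Ax|=\psi\}.$$

Zero entries of $\phi$ are linear equations and can be eliminated first. When $k\to\infty$ and $k=o(n)$, Theorem 2 accommodates $d=(1-o(1))n/k$. The dimension in Theorem 1 is then asymptotically sharp, including its constant.

Say that a bounded-error randomized algorithm *decides the Gaussian model* if, with probability at least $9/10$ over $A$, it decides the solvability of (1) for every rational $\psi$. The randomized exponential time hypothesis asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $2^{cN}$.

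**Corollary 1 (Computational threshold).** *Consider the Gaussian model with $k=k(n)\ge1$ nondecreasing and computable in time polynomial in $n$.*

1. *With probability $1-O(1/m)$, all solutions can be listed in time $2^{n/k}\mathrm{poly}$ for every $\psi$, and some $\psi$ has $2^{\lfloor m/(k+1)\rfloor}$ solutions. The time is polynomial if $k=\Omega(n/\log n)$.*
2. *If $k\le n^{1-c}$ for some $c>0$, no polynomial-time algorithm decides the model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *If $k=o(n/\log n)$, no algorithm decides the model in time $2^{o(n/k)}\mathrm{poly}$ unless the randomized exponential time hypothesis fails.*

For noisy data, define $\mathrm{dist}(z,x):=\min\{\|z-x\|,\|z+x\|\}$.

**Corollary 2 (Noisy data).** *Fix $\epsilon>0$ and consider the Gaussian model with $m\ge(1+\epsilon)n$. With probability $1-o(1)$, a deterministic polynomial-time algorithm returns, for every rational $\psi\ge0$, a vector $z$ with*

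$$\rho(z)\le 2^{O_\epsilon(m\log\log m/\log m)}\min_x\rho(x). \tag{7}$$

*If $m=2n-1$, then for all $x$ and $\eta$ with $\psi=|Ax|+\eta$,*

$$\mathrm{dist}(z,x)\le4^{n+o(n)}\|\eta\|. \tag{8}$$

*No estimator, regardless of its running time, satisfies (8) with a base smaller than $4$.*

One may ask whether the factor in (7) can be made polynomial. We answer this near the threshold.

The problem $\mathrm{LWE}(\lambda,q,\beta)$ is to distinguish polynomially many samples $(f,\langle f,\sigma\rangle/q+e \bmod 1)$ from uniform samples on $\mathbb Z_q^\lambda\times\mathbb R/\mathbb Z$. Here the secret $\sigma$ and each $f$ are uniform on $\mathbb Z_q^\lambda$, and $e\sim\mathcal N(0,\beta^2)$. For $q\beta\ge2\sqrt\lambda$, an efficient distinguisher with inverse-polynomial advantage yields an efficient quantum algorithm that approximates the shortest vector length of every $\lambda$-dimensional lattice within $\tilde O(\lambda/\beta)$ [23], [24].

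**Theorem 3 (Hardness under noise).** *Let $k=\lfloor n/(12\log_2n)\rfloor$, $\lambda=\lfloor\sqrt n\rfloor$, and $1\le\gamma\le2^{\lambda/5}$. Suppose that, with probability at least $1/2$ over the Gaussian design, a polynomial-time algorithm attains $\rho(z)\le\gamma\min_x\rho(x)$ for every rational $\psi\ge0$. Then, for every $2\le q\le2^{\lambda/4}$, the problem $\mathrm{LWE}(\lambda,q,m^{-18}/\gamma)$ has a polynomial-time distinguisher with advantage $\Omega(1/n)$.*

At this surplus, exact systems are solvable in polynomial time by Corollary 1. Yet a polynomial $\gamma$ would give polynomial-factor quantum approximations for worst-case lattices. Even $\gamma=2^{n^{1/2-c}}$, with $0<c<1/2$, would give the factor $2^{O(\lambda^{1-2c})}$, far below that of (L1).

## IV. Proofs

The proof of Theorem 1 has two parts. Section IV-A shows that random designs are evasive, and Section IV-B shows that Algorithm 1 succeeds on evasive designs.

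### A. Random designs are evasive

**Proposition 1.** *Let $H\ge1$, and let $r\le m$ satisfy $kr\ge m$. Put*

$$N:=\Big\lceil(\kappa H)^{20mr/(kr-m+1)}\Big\rceil.$$

*With probability at least $1-2e^{-2m}$, every $A$ with $\|A-A_\star\|\le1/(4\kappa N)$ is $(r,H,1/(2N))$-evasive.*

The difficulty is that the ratios $\psi_i/\psi_j$ are unbounded, so a net of data vectors does not give a net of subspaces. The following lemma, proved in Appendix A, provides a net with the sharp exponent $m-1$.

**Lemma 1.** *For each integer $N\ge1$, there is a family $\mathcal Z$ of $m\times r$ matrices, each containing an $r\times r$ identity submatrix, with*

$$|\mathcal Z|\le2^m(3H)^{mr}(2m^2N)^{m-1} \tag{9}$$

*and the following property. Let $T\in\mathbb Z^{m\times r}$ have rank $r$ and entries bounded by $H$. For a dense set of $\psi>0$, the column space of $D_\psi T$ has a basis matrix $Z$ such that $\|Z\|\le m$ and $\|Z-\tilde Z\|\le m/N$ for some $\tilde Z\in\mathcal Z$.*

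*Proof of Proposition 1.* With probability at least $1-e^{-2m}$, we have $\|G\|\le4\sqrt m$ [19]. On this event $\|A_\star\|\le5\kappa$. The matrix $B:=[GA_0^{-1},\,-I_k]$ has kernel $\mathrm{range}(A_\star)$ and norm at most $5\kappa^2$.

Suppose also that $A_\star$ is not $(r,H,1/N)$-evasive. Then some $D_\psi T$ has rank $r$, and every unit vector in its column space is at distance less than $1/N$ from $\ker B$. Both conditions are open in $\psi$, so we may take $\psi$ in the dense set of Lemma 1. This gives $\tilde Z\in\mathcal Z$ with

$$\|B\tilde Z\|\le\|BZ\|+\|B\|\,\|Z-\tilde Z\|\le\frac{10\kappa^3}{N}\le\frac12. \tag{10}$$

The last inequality uses $N\ge\kappa^{20}$.

Split $\tilde Z$ into its first $n$ rows $\tilde Z_0$ and its last $k$ rows $\tilde Z_1$, and put $X:=A_0^{-1}\tilde Z_0$. Then $B\tilde Z=GX-\tilde Z_1$, so $\|A_\star X-\tilde Z\|\le1/2$. Because $\tilde Z$ contains an identity submatrix, $\|\tilde Zc\|\ge\|c\|$ for all $c$. It follows that

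$$\|Xc\|\ge\frac{\|c\|}{10\kappa}\qquad(c\in\mathbb R^r). \tag{11}$$

Now fix any $\tilde Z\in\mathcal Z$ whose matrix $X$ satisfies (11). This $X$ does not depend on $G$. The $k$ rows of $GX$ are independent Gaussian vectors with densities at most $(10\kappa/\sqrt{2\pi})^r$. Bounding each entry in (10) shows that (10) has probability at most $(100\kappa^4/N)^{kr}$.

Since $\kappa\ge m\ge2$, the union bound over (9) is at most

$$(\kappa H)^{17mr}N^{-(kr-m+1)}\le\kappa^{-3mr}\le e^{-2m}.$$

Thus $A_\star$ is $(r,H,1/N)$-evasive with the stated probability.

Finally, any $A$ as in the proposition has $\|A^\dagger\|\le2\kappa$. For a unit vector $v$,

$$\|v-A_\star A^\dagger v\|\le\|v-AA^\dagger v\|+\frac1{2N}.$$

Hence $A$ is $(r,H,1/(2N))$-evasive. ∎

### B. Recovery from an evasive design

The following standard property of greedy selection is proved in Appendix B.

**Lemma 2.** *If the $j$-th greedily selected column is at distance $\delta_j>0$ from the span of its predecessors, then the first $j$ selected columns have least singular value at least $2^{1-j}\delta_j$.*

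**Proposition 2.** *Let $d<m$, and suppose that $A$ is $(d+1,2m^3\alpha,\tau)$-evasive. Then Steps 1–3 take polynomial time, and every admissible $s$ satisfies*

$$\|(I-\Pi_Y)D_\psi s\|\le\frac{6m^22^d}{\tau}\,\nu. \tag{12}$$

*Proof.* There are at most $m$ slices. Passing to $\ker f$ multiplies the lattice determinant by the norm of the primitive dual vector proportional to $f$, which is less than one. Also, all nonzero lattice vectors have length at least one by (5). The product of the lengths in an LLL-reduced basis is at most $2^{m^2}$ times the determinant [25]. Reducing the basis after each slice therefore keeps its bit length polynomially bounded. The remaining operations are rational linear algebra.

Let $W$ be the final space. It contains every admissible $s$, as shown in Section II-A. If $W=\{0\}$, there is nothing to prove. Otherwise, the exit rule and (L1) imply that every nonzero dual vector has norm at least $1/(m\alpha)$. By (L2), each point of $W$ is within $m^2\alpha/2$ of $W\cap\mathbb Z^m$ in the norm $\|\cdot\|_\nu$.

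Put $r=d+1$. Let $\sigma_r$ be the $r$-th largest singular value of the map

$$D_\psi:(W,\|\cdot\|_\nu)\longrightarrow(\mathbb R^m,\|\cdot\|),$$

with $\sigma_r=0$ if $\dim W<r$. We claim that

$$\sigma_r\le3\nu/\tau. \tag{13}$$

Assume $\sigma_r>0$, and let $u_1,\dots,u_r$ be leading orthonormal right singular vectors. Set $R:=m^3\alpha$, and choose $t_j\in W\cap\mathbb Z^m$ within $m^2\alpha/2$ of $Ru_j$. Let $T=[t_1\cdots t_r]$. For every unit $c\in\mathbb R^r$,

$$\Big\|Tc-R\sum_jc_ju_j\Big\|_\nu\le\frac{\sqrt r\,m^2\alpha}2\le\frac R2.$$

Thus $\|Tc\|_\nu\le3R/2$, and the projection of $Tc$ onto the span of the $u_j$ has length at least $R/2$. Together with (5), this gives

$$\|D_\psi Tc\|\ge\frac{\sigma_rR}2,\qquad\|PD_\psi Tc\|\le\frac{3\nu R}2.$$

In particular, $D_\psi T$ has rank $r$, and the entries of $T$ are bounded by $2R$. Evasiveness yields $\tau\le3\nu/\sigma_r$, proving (13).

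Let $M$ have the columns $D_\psi b_j$ from Step 3. Its $r$-th singular value is at most $6\nu/\tau$. Applying Lemma 2 to a possible $r$-th selection shows that every column of $M$ is within $2^d\cdot6\nu/\tau$ of $Y$. An admissible vector has an expansion $s=\sum_jc_jb_j$ with $\|c\|\le m$, and so $\sum_j|c_j|\le m^2$. This proves (12). ∎

*Proof of Theorem 1.* Apply Proposition 1 with $r=d+1$ and $H=2m^3\alpha$, noting that $kr-m+1=kd-n+1\ge1$. Since $\log N=O(m^3\log\kappa)$, condition (3) supplies the required precision. Proposition 2 then applies with $\tau=1/(2N)$.

Let $\rho(x)\le\nu$, and put $s=\mathrm{sign}(Ax)$ and $v=D_\psi s$. By (4) and (12),

$$\|x-A^\dagger\Pi_Yv\|\le2\kappa\big(1+12m^22^dN\big)\nu. \tag{14}$$

In Step 4, the last selection distance is at least $1/\sqrt m$. Indeed, removing $\dim Y-1$ directions of $Y$ from $\Pi_Y$ leaves a matrix of Frobenius norm one. The selected columns span $Y$, and their inner products with $y\in Y$ form the vector $y_I$. Lemma 2 therefore gives

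$$\|y\|\le2^d\sqrt m\,\|y_I\|\qquad(y\in Y),$$

which is also true when $Y=\{0\}$. Hence Step 5 is well defined.

For $\sigma=s_I$, the vector $y$ in Step 5 satisfies $y_I=v_I$. Consequently,

$$\|A^\dagger y-A^\dagger\Pi_Yv\|\le2\kappa\,2^d\sqrt m\,\|v-\Pi_Yv\|\le24\kappa m^34^dN\nu. \tag{15}$$

Finally, $d\le2m/k\le2md/(kd-n+1)$. The sum of (14) and (15) is thus at most $\Gamma\nu$ for a suitable universal $c_1$. ∎

### C. Embedding an arbitrary system

*Proof of Theorem 2.* We use the following observation twice. Let $z_0,\dots,z_J$ have sup-norm at most $K-1$, with $z_1,\dots,z_J$ integral. Then

$$\sum_{j=0}^JK^jz_j=0\quad\Longrightarrow\quad z_1=\dots=z_J=0. \tag{16}$$

Otherwise the last nonzero term would have a coordinate of size at least $K^j$, while the earlier terms contribute at most $K^j-1$.

After scaling and reordering the equations and changing variables, the system $|Fu|=\phi$ becomes

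$$u\in\{\pm1\}^d,\qquad F'u\in\{\pm1\}^{p-d}. \tag{17}$$

Let $\Delta$ be a common denominator of the entries of $F'$.

*Construction.* Compute $B\in\mathbb Z^{k\times m}$ with kernel $\mathrm{range}(A)$. By full spark, a nonzero vector of this kernel has at least $k+1$ nonzero entries. Hence any $k$ columns of $B$ are independent.

Reserve the coordinates $1,\dots,p-d$. Among the others, choose disjoint sets $S_1,\dots,S_d$ of size $k+1$, which is possible because $kd+p\le m$. The kernel vectors supported on $S_j$ form a line. It is spanned by an integer vector $c_j$ that is nonzero throughout $S_j$.

Let $e_i$ be the coordinate vectors. Choose an integer $K$ such that $K-1$ bounds the sup-norm of $\Delta(s_i-(F'u)_i)Be_i$ for all $i\le p-d$, $s_i\in\{\pm1\}$, and $u\in\{\pm1\}^d$. Set

$$w_j:=\sum_{i\le p-d}K^iF'_{ij}e_i.$$

Solve $Bh_j=-Bw_j$ for a vector $h_j$ supported on $S_j$, and put

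$$w:=\sum_{i\le p-d}K^ie_i+\sum_jh_j.$$

Next choose an integer $Q$ such that $Q-1$ bounds the sup-norms of $w$, $B(s\odot w)$, and all $B(s\odot c_j)$, for every sign vector $s$. The triangle inequality gives computable choices of $K$ and $Q$ of polynomial bit length. Define

$$\psi:=\Big|w+\sum_{j=1}^dQ^jc_j\Big|,\qquad v(u):=\sum_{j=1}^du_j\big(w_j+h_j+Q^jc_j\big).$$

The vector $v(u)$ lies in $\ker B$. Its restriction to $S_j$ is $u_j$ times a nonzero vector, so $u\mapsto A^\dagger v(u)$ is injective. If $u$ solves (17), then $|v(u)|=\psi$.

*There are no other solutions.* Suppose that $Bv=0$ and $|v|=\psi$. Write $v=s\odot(w+\sum_jQ^jc_j)$ for a sign vector $s$. Applying (16) in base $Q$ gives $B(s\odot c_j)=0$ for every $j$. Thus $s\odot c_j$ is a multiple of $c_j$, and $s$ has a constant value $u_j\in\{\pm1\}$ on $S_j$. Therefore

$$v-v(u)=\sum_{i\le p-d}K^i\big(s_i-(F'u)_i\big)e_i\in\ker B.$$

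Multiply by $\Delta B$ and apply (16) in base $K$. Since $Be_i\ne0$, we obtain $(F'u)_i=s_i$ for every $i$. Hence $u$ solves (17) and $v=v(u)$. ∎

### D. The threshold and the noise bounds

*Proof of Corollary 1.* A rounded Gaussian entry takes any given value with probability at most $2^{-L}$. The Schwartz–Zippel bound and a union bound over minors show that $A$ has full spark except with probability $n2^{m-L}$.

Part 1 follows from Theorem 1, after discarding the listed vectors that fail (1), and from Theorem 2 with $F=I_d$ and $d=\lfloor m/(k+1)\rfloor$.

A stone problem with $\ell$ positive weights asks for $u\in\{\pm1\}^\ell$ with $\sum_jw_ju_j=0$. Eliminating $u_\ell$ gives a system with $d=\ell-1$ and $p=\ell$. Theorem 2 embeds it in a freshly drawn Gaussian design whenever $(k+1)\ell\le m$. If $k\le n^{1-c}$, a value $n=\mathrm{poly}(\ell)$ suffices, proving part 2.

For part 3, the sparsification lemma [26] and the standard reduction from 3-SAT to partition rule out, under the hypothesis, time $2^{o(\ell)}$ for $\ell$ weights of $O(\ell)$ bits. Given $\ell$, choose the least $n$ with

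$$\frac m{k+1}=1+\frac{n-1}{k+1}\ge\ell.$$

Because $k$ is nondecreasing, the left side increases by at most $1/2$ at each step. Thus $n/k=\Theta(\ell)$. The assumption $k=o(n/\log n)$ gives $n=2^{o(\ell)}$. An algorithm with time $2^{o(n/k)}\mathrm{poly}$ would then solve the stone problem in time $2^{o(\ell)}$. ∎

*Proof of Corollary 2.* Take $d=\lceil2n/k\rceil=O_\epsilon(1)$. Then $md/(kd-n+1)\le2m/k=O_\epsilon(1)$, so $\Gamma$ has the size claimed in (7).

The optimal residual is $\rho_*=\min_s\|PD_\psi s\|\le\|\psi\|$. By rationality, it is either zero or at least $2^{-b}$, where $b$ is computable and polynomial in the input length. Run Algorithm 1 with $\nu=0$ and with every power of two between $2^{-b}$ and $2\|\psi\|$. Return the vector of least residual. One run has $\rho_*\le\nu\le2\rho_*$, and hence

$$\rho(z)\le(1+2\|A\|\Gamma)\rho_*.$$

This proves (7).

Now let $m=2n-1$, and put $\omega:=\min_{|S|=n}\sigma_{\min}(A_S)$. Shmalo's theorem [13] states that $n^{-1}\log\omega\to-\log4$ in probability. The rounding in (3) does not affect this limit. The rest is the standard stability argument of [27].

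If $S$ is the set on which $Az$ and $Ax$ have equal signs, then

$$\big\||Az|-|Ax|\big\|^2=\|A_S(z-x)\|^2+\|A_{S^c}(z+x)\|^2.$$

One of the two sets has at least $n$ elements. Thus $\omega\,\mathrm{dist}(z,x)\le\rho(z)+\|\eta\|$, which proves (8).

Conversely, take $|S|=n$ and unit vectors $h,g$ with $\|A_Sh\|=\omega$ and $A_{S^c}g=0$. The signals $g+h$ and $g-h$ are at distance $2$, while their amplitude vectors differ by at most $2\omega$. On the midpoint of these amplitude vectors, the noise is at most $\omega$, and every estimator errs by at least $1$ for one of the signals. ∎

### E. Hardness under noise

*Proof of Theorem 3.* Put $\beta=m^{-18}/\gamma$. By a hybrid argument over $k$ independent secrets, it suffices to distinguish with constant advantage between two laws of $U\in(\mathbb R/\mathbb Z)^{k\times(m-1)}$. In the first, $U$ is uniform. In the second,

$$U=SF/q+E\bmod1,$$

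where $S\in\mathbb Z_q^{k\times\lambda}$ and $F\in\mathbb Z_q^{\lambda\times(m-1)}$ are uniform and $E$ has i.i.d. $\mathcal N(0,\beta^2)$ entries.

We describe the reduction with real numbers. Polynomially many digits suffice to implement it, and the rounding error $2^{-L}$ is negligible compared with $\beta$.

1. Draw $g\sim\mathcal N(0,I_{m-1})$, and set $w=|g|$ and $s=\mathrm{sign}(g)$. Answer "LWE" unless $m^{-2}\le w_i\le m^{1/4}$ for all $i$.
2. Draw $C_{ji}$ independently from $\mathcal N(0,m^6w_i^2)$ conditioned on $C_{ji}\equiv U_{ji}\pmod1$. Put $B_0=m^{-3}CD_w^{-1}$. Answer "LWE" unless all entries of $B_0$ are bounded by $m^{1/4}$ and $B_0B_0^\top\succeq I$.
3. Put $Q=(B_0B_0^\top)^{-1/2}B_0$ and $u=Qg+\beta\xi$, with $\xi\sim\mathcal N(0,I_k)$.
4. Draw an independent standard Gaussian matrix $[B_1,b_1]\in\mathbb R^{k\times m}$ with last column $b_1$. Set
$$\theta=\|(B_1B_1^\top)^{-1/2}b_1\|,\qquad B=\big[Q,\,-\theta u/\|u\|\big],\qquad\psi=\big(w,\|u\|/\theta\big).$$
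5. Draw a Gaussian design $A$ conditioned on having range $\ker B$. To do so, multiply a uniformly random orthonormal basis of $\ker B$ by the square root of an independent $n\times n$ Wishart matrix with $m$ degrees of freedom.
6. Run the assumed algorithm on $(A,\psi)$, and write $\mathrm{sign}(Az)=\pm(s',1)$. Answer "uniform" exactly when $s'=s$.

*Uniform case.* A Gaussian variable with standard deviation at least $m$ is, modulo one, within total variation $e^{-m}$ of uniform. Up to an error $o(1)$, we may therefore treat $B_0$ as a standard Gaussian matrix independent of $g$. The tests pass with probability $1-o(1)$.

The matrix $Q$ is uniform among matrices with orthonormal rows, and $u/\|u\|$ is an independent uniform unit vector. In the matrix $(B_1B_1^\top)^{-1/2}[B_1,b_1]$, the first block is likewise uniform, and the last column is independent of it and rotation invariant. Hence $B$ has the law of this matrix. Its kernel is a uniformly random subspace, so $A$ is Gaussian.

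Put $v=D_\psi(s,1)$ and $v'=D_\psi(s',1)$. Then $Bv=-\beta\xi$ and $BB^\top\succeq I$. With probability $1-o(1)$, we have $\|\xi\|\le\sqrt m$, $1/m\le\theta\le1$, and $\|B_0\|\le m$. The optimal residual is then at most $m\beta$, allowing for rounding.

Whenever the assumed guarantee holds, $\rho(z)\le m^{-17}$. Thus $v'$ is within $2m^{-17}$ of $\ker B$. Since $\|B\|\le2$,

$$\|B_0D_w(s'-s)\|\le m\,\|B(v'-v)\|\le5m^{-16}. \tag{18}$$

Given $g$ and a fixed $s'\ne s$, the vector on the left has $k$ independent Gaussian entries with standard deviation at least $2m^{-2}$. So the probability that any $s'\ne s$ satisfies (18) is at most $2^mm^{-13k}=o(1)$. The answer is "uniform" with probability at least $1/2-o(1)$.

*LWE case.* Condition on $S,F,E,w,C$. The vector $s$ remains uniform. We may assume that the tests pass and that $\|E\|\le4\sqrt m\,\beta$, since the latter fails with probability $o(1)$.

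The vector $h(s):=(C-E)s$ belongs to the group $\mathbb Z^k+S\mathbb Z^\lambda/q$, which consists of at most $q^\lambda$ cosets of $\mathbb Z^k$. Its sup-norm is at most $m^{9/2}+1$. The number of its possible values is therefore at most

$$q^\lambda m^{5k}\le2^{2n/3+o(n)}.$$

The input $(A,\psi)$ depends on $s$ only through

$$u=m^{-3}(B_0B_0^\top)^{-1/2}Cs+\beta\xi.$$

Replacing $Cs$ by $h(s)$ moves the mean by at most $\beta/m$, and so changes the law by at most $1/m$ in total variation. After this replacement, $s'$ depends on $s$ only through $h(s)$. It then equals $s$ with probability at most $2^{2n/3+o(n)-(m-1)}=o(1)$.

The distinguishing advantage is at least $1/2-o(1)$, and the hybrid argument loses a factor $k$. ∎

## V. Conclusion

With arbitrary data, a random real quadratic system with surplus $k$ is essentially equivalent to a worst-case system in $n/k$ unknowns. This places the threshold for polynomial time at $m=n+\Theta(n/\log n)$, under the randomized exponential time hypothesis. At the information limit $m=2n-1$, the same method attains the optimal exponential rate of noise amplification.

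Lattice slicing takes polynomial rather than linear time and needs very accurate data, so it is not a practical replacement for TAF. Two questions are left open. The first is whether a polynomial approximation factor is possible for Gaussian designs with $m=(1+\epsilon)n$, which Theorem 3 does not cover. The second is the complex case, where the unknown phases do not lie in a lattice.

## Appendix

### A. Proof of Lemma 1

Fix $T$ and $\psi>0$. Choose rows $I=\{i_1,\dots,i_r\}$ maximizing $|\det(D_\psi T)_I|$, and put

$$Z:=D_\psi T\,\big((D_\psi T)_I\big)^{-1}.$$

Then $Z_I$ is the identity, and Cramer's rule gives $|Z_{ij}|\le1$. Round each entry toward zero to a multiple of $1/N$, obtaining $\tilde Z$. Thus $\|Z\|\le m$, $\|Z-\tilde Z\|\le m/N$, and $\tilde Z_I$ is the identity.

There are at most $(3H)^{mr}2^m$ choices of $(T,I)$. For a fixed choice, let $C=TT_I^{-1}$ and $u_i=\log\psi_i$. Then

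$$Z_{ij}=C_{ij}\exp(u_i-u_{i_j}).$$

The signs and zeros of $Z$ are fixed by $C$. The rounded magnitudes are determined by the position of $u$ relative to the hyperplanes

$$u_i-u_{i_j}=\log\frac{l}{N|C_{ij}|},\qquad i\notin I,\quad C_{ij}\ne0,\quad1\le l\le N.$$

Only differences of coordinates occur, so these are at most $m^2N$ hyperplanes in a space of dimension $m-1$. They create at most

$$\sum_{j\le m-1}\binom{m^2N}{j}\le(2m^2N)^{m-1}$$

open regions, and $\tilde Z$ is constant on each. The data $\psi$ for which $u$ avoids all these hyperplanes, for every $I$, form a dense set. Collecting the resulting matrices gives (9). ∎

### B. Proof of Lemma 2

The selection distances satisfy $\delta_1\ge\dots\ge\delta_j$. Gram–Schmidt factorization writes the selected columns as $O\,\mathrm{diag}(\delta_1,\dots,\delta_j)\,U$, where $O$ has orthonormal columns and $U$ is unit upper triangular. The greedy rule gives $|U_{ab}|\le1$.

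Back substitution yields $|(U^{-1})_{ab}|\le2^{b-a-1}$ for $b>a$. All absolute row and column sums of $U^{-1}$ are therefore at most $2^{j-1}$. Hence $\|U^{-1}\|\le2^{j-1}$, and the claim follows. ∎
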